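\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\def\mbbr{\mathbb R}
\def\mcalk{\mathcal K}
\def\mcalp{\mathcal P}
\def\mbf{\mathbf}
\def\mA{\mathbf A}
\def\mB{\mathbf B}
\def\mI{\mathbf I}
\def\mM{\mathbf M}
\def\mQ{\mathbf Q}
\def\mS{\mathbf S}
\def\vb{\mathbf b}
\def\vu{\mathbf u}
\def\rmi{{\rm i}}
\def\diag{{\rm diag}}
\def\nul{{\rm null}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On matrices for which GMRES or LSQR gives the smaller residual for every right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a shifted skew-symmetric matrix, $2k$ steps of GMRES never leave a larger residual than $k$ steps of LSQR, which take the same number of matrix--vector products. We ask which real nonsingular matrices allow such a comparison, in either direction, for all $k$ and all right-hand sides in exact arithmetic. The two residual norms always agree if and only if the matrix is skew-symmetric, a multiple of $\mI+\mQ$ with $\mQ$ orthogonal, or a multiple of a symmetric orthogonal matrix. LSQR is never worse if and only if the matrix is normal and its eigenvalues satisfy an explicit pairwise inequality. For a normal matrix, GMRES is never worse if and only if the matrix is symmetric or the real parts of its eigenvalues and of their reciprocals are oppositely ordered. For a general matrix, GMRES is never worse by more than a constant factor if and only if the matrix splits orthogonally into blocks of order at most two that satisfy a compatibility condition. Which nonnormal matrices of this form admit the factor one is left open.
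\end{abstract}

\section{Introduction}

We compare GMRES \cite{saad1986} and LSQR \cite{paige1982} for a linear system
$$\mA\mbf x=\vb,$$
where $\mA\in\mbbr^{n\times n}$ is nonsingular and $\vb\in\mbbr^n$. Arithmetic is exact and both methods start from the zero vector. A step of GMRES takes one product with $\mA$, and a step of LSQR takes one with $\mA$ and one with $\mA^\top$. The residual norms to compare are therefore
$$G_k(\vb):=\|\vb-\mA\mbf x_{2k}^{\rm GMRES}\|_2,\qquad L_k(\vb):=\|\vb-\mA\mbf x_k^{\rm LSQR}\|_2.$$
We call $\mA$ {\it GMRES-dominant} if $G_k(\vb)\leq L_k(\vb)$ for all $k\geq1$ and all $\vb$. We call it {\it LSQR-dominant} if the opposite inequality always holds, and {\it balanced} if it has both properties.

Skew-symmetric matrices are balanced; see Eisenstat \cite{eisenstat2015} and Greif et al.\ \cite{greif2016}. Du et al.\ \cite[Proposition 8]{du2023} proved that shifted skew-symmetric matrices $\alpha\mI+\mS$ ($\alpha\neq0$, $\mS^\top=-\mS$) are GMRES-dominant. For these matrices GMRES has a short recurrence \cite{idema2023,jiang2007}, called S$^3$MR in \cite{du2023}. The proof in \cite{du2023} shows that the search space of LSQR lies inside that of GMRES, and the same argument works for symmetric matrices. This might suggest that dominance is a property of the matrices with optimal short recurrences, as described by Faber and Manteuffel \cite{faber1984}. We ask which matrices actually have it, and find that the class is much larger.

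Our contributions are the following. (i) We determine all $\mA$ for which $G_k\leq\Gamma L_k$ holds with some constant $\Gamma$. In particular, every GMRES-dominant matrix is an orthogonal direct sum of blocks of order at most two (Theorem \ref{structure}). (ii) We prove that a normal $\mA$ is GMRES-dominant if and only if it is symmetric or
\begin{equation}\label{condG}
(\re\lambda-\re\mu)(\re\lambda^{-1}-\re\mu^{-1})\leq0\quad\text{for all eigenvalues }\lambda,\mu\text{ of }\mA
\end{equation}
(Theorem \ref{gmres}). Shifted skew-symmetric matrices are the extreme case in which the first factor vanishes. For normal matrices whose eigenvalues are nonreal conjugate pairs of distinct moduli, we also find the best constant $\Gamma$ at each step (Theorem \ref{sharp}). (iii) We determine all LSQR-dominant matrices, without assuming normality (Theorem \ref{lsqr}). (iv) We determine all balanced matrices, again without assuming normality (Theorem \ref{balanced}). They include every nonsingular $\mI+\mQ$ with $\mQ$ orthogonal, for which the second factor in (\ref{condG}) vanishes. In the three classifications (ii)--(iv), the comparison at $k=1$ decides the comparison at every $k$. GMRES-dominant nonnormal matrices exist, and for them we obtain only the necessary condition in (i).

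The rest of this section covers related work and notation. Section 2 collects facts about residual polynomials. Sections 3 and 4 treat dominance of GMRES and of LSQR, respectively. Section 5 contains examples, and section 6 concludes.

{\it Related research}. Nachtigal, Reddy, and Trefethen \cite{nachtigal1992} showed by examples that either of GMRES and CG on the normal equations (which is equivalent to LSQR) can be far faster than the other. Derezi\'nski, Epperly, and Meyer \cite{derezinski2026} proved that CG on the normal equations has optimal worst-case complexity over matrices with a given condition number. Chen et al.\ \cite{chen2026} found the worst-case complexity of methods that do not use $\mA^\top$, for normal matrices with a given condition number and an eigenvalue-free sector of angle $\theta$. They conclude that GMRES has the lower order of complexity exactly when $\theta>\pi$. These complexity results compare worst cases over classes of problems, whereas we compare the methods on the same matrix and the same right-hand side. Condition (\ref{condG}) confines the spectrum to a closed half-plane, but a spectrum in a half-plane does not ensure dominance; see section 5.1. We know of no earlier converse to the results of \cite{du2023,eisenstat2015,greif2016}.

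{\it Notation}. We write $\mM:=\mA\mA^\top$, so the eigenvectors of $\mM$ are the left singular vectors of $\mA$. The $i$th column of $\mI$ is $\mbf e_i$, and $\mcalk_k(\mA,\vb)$ is the span of $\vb,\mA\vb,\ldots,\mA^{k-1}\vb$. We denote by $\mcalp_k$ the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$; it is an affine space of dimension $k$. Except in Remark \ref{singular}, $\mA$ is real and nonsingular.

\section{Preliminaries}

\subsection{Residual polynomials}

GMRES minimizes the residual norm over $\mcalk_k(\mA,\vb)$, and LSQR over $\mcalk_k(\mA^\top\mA,\mA^\top\vb)$. Hence
$$G_k(\vb)=\min_{p\in\mcalp_{2k}}\|p(\mA)\vb\|_2,\qquad L_k(\vb)=\min_{q\in\mcalp_k}\|q(\mM)\vb\|_2.$$
These formulas remain valid after a method has terminated. In each case the minimizing residual vector is unique. For $\vb\neq\mbf 0$, we have $L_1(\vb)=0$ if and only if $\vb$ is an eigenvector of $\mM$.

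When $\mA$ is normal, let $\Lambda$ be the set of its distinct eigenvalues with nonnegative imaginary part. By the real spectral theorem, $\mbbr^n$ is the orthogonal sum of invariant subspaces $E_\lambda$, $\lambda\in\Lambda$, where $E_\lambda$ belongs to the eigenvalues $\lambda$ and $\bar\lambda$. If $\vb_\lambda$ is the component of $\vb$ in $E_\lambda$, then for real polynomials $p$ and $q$,
\begin{equation}\label{spectral}
\|p(\mA)\vb\|_2^2=\sum_{\lambda\in\Lambda}|p(\lambda)|^2\|\vb_\lambda\|_2^2,\qquad
\|q(\mM)\vb\|_2^2=\sum_{\lambda\in\Lambda}q(|\lambda|^2)^2\|\vb_\lambda\|_2^2.
\end{equation}

\subsection{A decomposition of the LSQR polynomial}

Given distinct positive numbers $s_1,\ldots,s_m$ and a set $J\subset\{1,\ldots,m\}$, put
$$q_J(s):=\prod_{j\in J}(1-s/s_j).$$
A least-squares solution is known to be a convex combination of the solutions of square subsystems \cite{bental1990}; see also \cite{hanke1993}. We need a version in which no cancellation occurs, and include a proof.

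\begin{lemma}\label{convex}
Let $m>k\geq1$ and $w_1,\ldots,w_m>0$, and let $q$ minimize $\sum_iw_iq(s_i)^2$ over $\mcalp_k$. There are numbers $\theta_J\geq0$ with sum one, indexed by the sets $J$ with $|J|=k$, such that
$$|q(s_i)|=\sum_J\theta_J|q_J(s_i)|,\qquad i=1,\ldots,m.$$
\end{lemma}
\begin{proof}
Let $\epsilon_i\in\{-1,0,1\}$ be the sign of $q(s_i)$. Let $\Omega$ be the set of $h\in\mcalp_k$ such that $h(s_i)=0$ when $\epsilon_i=0$ and $\epsilon_ih(s_i)\geq0$ otherwise. It is a convex polyhedron containing $q$, and $|h(s_i)|=\epsilon_ih(s_i)$ on it. The optimality of $q$ gives $\sum_iw_iq(s_i)(h(s_i)-q(s_i))=0$ for all $h\in\mcalp_k$. For $h\in\Omega$ this reads
$$\sum_iw_i|q(s_i)|\,|h(s_i)|=\sum_iw_iq(s_i)^2.$$
So all the values $h(s_i)$ are bounded on $\Omega$, and $\Omega$ is bounded because $m>k$. Hence $q$ is a convex combination of the vertices of $\Omega$. At a vertex at least $k$ constraints are active, so each vertex is one of the $q_J$ with $|J|=k$. Write $q=\sum_J\theta_Jq_J$, with $\theta_J=0$ unless $q_J\in\Omega$. Evaluating at $s_i$ and multiplying by $\epsilon_i$ gives the result.
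\end{proof}

\subsection{Quadratics at two points}

\begin{lemma}\label{identity}
For nonzero complex numbers $\lambda$ and $\mu$,
$$|\lambda-\mu|^2|\lambda-\bar\mu|^2=(|\lambda|^2-|\mu|^2)^2+4|\lambda|^2|\mu|^2(\re\lambda-\re\mu)(\re\lambda^{-1}-\re\mu^{-1}).$$
\end{lemma}
\begin{proof}
Put $x=\re\lambda$, $y=\re\mu$, $s=|\lambda|^2$, and $t=|\mu|^2$. The left side equals
$$(s+t-2xy)^2-4(s-x^2)(t-y^2)=(s-t)^2+4(x-y)(tx-sy),$$
and $tx-sy=st(\re\lambda^{-1}-\re\mu^{-1})$.
\end{proof}

\begin{lemma}\label{twopoint}
Let $\im\omega\geq0$ and $\im\omega'\geq0$. The minimum of $|f(\omega)|+|f(\omega')|$ over all monic real quadratics $f$ is $|\omega-\omega'|(\im\omega+\im\omega')$.
\end{lemma}
\begin{proof}
For $f(z)=z^2+a_1z+a_0$ we have
$$|f(\omega)|+|f(\omega')|\geq|f(\omega)-f(\omega')|=|\omega-\omega'|\,|\omega+\omega'+a_1|\geq|\omega-\omega'|(\im\omega+\im\omega').$$
The last inequality is an equality for $a_1=-\re(\omega+\omega')$. With this choice,
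$$\im f(\omega)=\im\omega\cdot\re(\omega-\omega'),\qquad \im f(\omega')=-\im\omega'\cdot\re(\omega-\omega').$$
Thus the segment from $f(\omega)$ to $f(\omega')$ meets the real axis. Choose the real number $a_0$ so that the segment contains $0$. Then the first inequality is also an equality.
\end{proof}

\section{Matrices for which GMRES gives the smaller residual}

\subsection{General matrices}

LSQR finishes in one step when $\vb$ is a left singular vector. To keep up, GMRES must finish in two steps for all these vectors. This requirement already determines the structure of $\mA$.

\begin{theorem}\label{structure}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] There is a constant $\Gamma$, depending on $\mA$, such that $G_k(\vb)\leq\Gamma L_k(\vb)$ for all $k\geq1$ and all $\vb$.
\item[\rm(b)] $G_1(\vu)=0$ for every left singular vector $\vu$ of $\mA$.
\item[\rm(c)] $\mA$ is orthogonally similar to a block diagonal matrix with blocks of order at most two such that, for each $\sigma$, the blocks having $\sigma$ as a singular value are annihilated by a common polynomial in $\mcalp_2$.
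\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). This follows from $L_1(\vu)=0$.

(b)$\Rightarrow$(c). We first find the blocks. After an orthogonal similarity, we may assume that $\mM=\diag(\sigma_1^2,\ldots,\sigma_n^2)$. By (b), each $\mbf e_i$ is annihilated by a member of $\mcalp_2$. Squaring it if it is linear, and rescaling, we obtain
$$f_i(\mA)\mbf e_i=\mbf 0,\qquad f_i(z)=z^2-\tau_iz+d_i,\qquad d_i\neq0.$$
Since $\mA^\top=\mA^{-1}\mM$, it follows that
\begin{equation}\label{column}
\mA^\top\mbf e_i=\rho_i(\tau_i\mbf e_i-\mA\mbf e_i),\qquad \rho_i:=\sigma_i^2/d_i\neq0.
\end{equation}
In particular, the entries of $\mA$ satisfy $a_{ij}=-\rho_ia_{ji}$ for $i\neq j$. Join $i\neq j$ by an edge when $a_{ij}\neq0$. This relation is symmetric, and $\rho_i\rho_j=1$ on every edge. The connected components of the graph split $\mA$ into diagonal blocks, each satisfying the same hypotheses. So we may assume that the graph is connected and has at least two vertices. There are three cases.

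{\it Case 1: $\rho_1=-1$.} All $\rho_i$ equal $-1$. Hence $\mA$ is symmetric and orthogonally diagonalizable.

{\it Case 2: $\rho_1=1$.} All $\rho_i$ equal $1$. Hence $d_i=\sigma_i^2$, and (\ref{column}) gives $\mA+\mA^\top=\diag(\tau_1,\ldots,\tau_n)$. For real $z$,
$$\diag(f_1(z),\ldots,f_n(z))=(z\mI-\mA)(z\mI-\mA)^\top$$
is positive semidefinite. So each $f_i$ has a double real root or a pair of nonreal conjugate roots, and any two of the $f_i$ are equal or coprime. For each distinct $f$ among them, let $N_f$ be the span of the $\mbf e_i$ with $f_i=f$. We have $N_f\subset\nul(f(\mA))$. These null spaces form a direct sum, by coprimality, and the $N_f$ span $\mbbr^n$. Therefore $N_f=\nul(f(\mA))$, which is invariant under $\mA$. By connectedness there is only one $f$. Thus $\mA+\mA^\top$ is a multiple of $\mI$, so $\mA$ is normal and its real Schur form has the required blocks.

{\it Case 3: $\rho:=\rho_1\neq\pm1$.} Each $\rho_i$ is one of the two different numbers $\rho$ and $\rho^{-1}$, and each edge joins an index of the first kind to one of the second. Listing the first kind first, we have
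$$\mA=\begin{bmatrix}\mbf D_1&\mbf X\\-\rho^{-1}\mbf X^\top&\mbf D_2\end{bmatrix}$$
with diagonal $\mbf D_1$ and $\mbf D_2$. The upper right block of $\mM$ vanishes, so $\mbf D_1\mbf X=\rho\mbf X\mbf D_2$. Hence $a_{ii}=\rho a_{jj}$ on each edge with $i$ of the first kind. By connectedness, $\mbf D_1=\rho\delta\mI$ and $\mbf D_2=\delta\mI$ for some $\delta$. Let $\mbf X=\mbf U\mbf\Sigma\mbf V^\top$ be a full singular value decomposition. The similarity by $\diag(\mbf U,\mbf V)$ replaces $\mbf X$ with $\mbf\Sigma$ and leaves $\mbf D_1$ and $\mbf D_2$ unchanged. A permutation then gives blocks of order at most two.

We now return to the whole matrix, in block diagonal form, and diagonalize any symmetric blocks of order two. Fix a singular value $\sigma$ and put $E=\nul(\mM-\sigma^2\mI)$. By (b), the minimal polynomial of each nonzero vector of $E$ with respect to $\mA$ has degree at most two. It divides the characteristic polynomial of $\mA$, so there are only finitely many possibilities. Since $E$ is not a finite union of proper subspaces, one of them annihilates all of $E$. Rescale it to $p\in\mcalp_2$.

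Let $\mB$ be a block with singular value $\sigma$, and let $\vu$ be a corresponding left singular vector of $\mB$. Then $p(\mB)\vu=\mbf 0$. If $\mB$ has order one, then $p(\mB)=0$. If $\mB$ has order two, then $\vu$ is not an eigenvector of $\mB$. Otherwise it would also be one of $\mB^\top$, because $\mB^\top\vu=\sigma^2\mB^{-1}\vu$, and $\mB$ would be symmetric. So $\vu$ and $\mB\vu$ form a basis, and again $p(\mB)=\mbf 0$.

(c)$\Rightarrow$(a). Let $s_1,\ldots,s_m$ be the distinct eigenvalues of $\mM$, and let $\vb_i$ be the component of $\vb$ in the $i$th eigenspace. By (c), there is $p_i\in\mcalp_2$ such that $p_i(\mA)$ annihilates this eigenspace. Put $p_J=\prod_{j\in J}p_j$. If at most $k$ of the $\vb_i$ are nonzero, then $G_k(\vb)=0$. Otherwise, apply Lemma \ref{convex} to the nodes $s_i$ with $\vb_i\neq\mbf 0$ and the weights $\|\vb_i\|_2^2$. The minimizer $q$ is the LSQR polynomial. Put $p=\sum_J\theta_Jp_J\in\mcalp_{2k}$, and let $K$ be the largest value of $\|p_J(\mA)\|_2/|q_J(s_i)|$ over all subsets $J$ of $\{1,\ldots,m\}$ and all $i\notin J$. Since $p_J(\mA)\vb_i=\mbf 0$ for $i\in J$,
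$$\|p(\mA)\vb_i\|_2\leq K\sum_J\theta_J|q_J(s_i)|\,\|\vb_i\|_2=K|q(s_i)|\,\|\vb_i\|_2.$$
Summing over $i$ and using the Cauchy--Schwarz inequality gives $G_k(\vb)\leq K\sqrt m\,L_k(\vb)$.
\end{proof}

\subsection{Normal matrices}

For normal matrices the constant can be made explicit. We begin with a lower bound.

\begin{lemma}\label{lower}
Let $\mA$ be normal, and let $\lambda,\mu_1,\ldots,\mu_k$ be distinct elements of $\Lambda$ with $\mu_1,\ldots,\mu_k$ nonreal. If $G_k(\vb)\leq\Gamma L_k(\vb)$ for all $\vb$, where $\Gamma\geq0$, then
$$\prod_{j=1}^k|\lambda-\mu_j|\,|\lambda-\bar\mu_j|\leq\Gamma\prod_{j=1}^k\bigl||\lambda|^2-|\mu_j|^2\bigr|.$$
\end{lemma}
\begin{proof}
Take unit vectors $\vu\in E_\lambda$ and $\vu_j\in E_{\mu_j}$, and put $\vb_\epsilon=\epsilon\vu+\sum_j\vu_j$ for $\epsilon>0$. Define
$$p_*(z)=\prod_j(1-z/\mu_j)(1-z/\bar\mu_j),\qquad q_*(s)=\prod_j(1-s/|\mu_j|^2).$$
Let $p_\epsilon\in\mcalp_{2k}$ attain $G_k(\vb_\epsilon)$. By (\ref{spectral}),
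$$\sum_j|p_\epsilon(\mu_j)|^2+\epsilon^2|p_\epsilon(\lambda)|^2=G_k(\vb_\epsilon)^2\leq\Gamma^2L_k(\vb_\epsilon)^2\leq\Gamma^2\epsilon^2q_*(|\lambda|^2)^2.$$
As $\epsilon\to0$, the values of $p_\epsilon$ at the $2k+1$ distinct points $0,\mu_j,\bar\mu_j$ tend to those of $p_*$. Hence $p_\epsilon\to p_*$, and the displayed inequality yields $|p_*(\lambda)|\leq\Gamma|q_*(|\lambda|^2)|$. Now multiply by $\prod_j|\mu_j|^2$.
\end{proof}

For $|\lambda|\neq|\mu|$, define
$$c(\lambda,\mu):=\frac{|\lambda-\mu|\,|\lambda-\bar\mu|}{\bigl||\lambda|^2-|\mu|^2\bigr|}.$$

\begin{theorem}\label{sharp}
Let $\mA$ be normal, and assume that the elements $\lambda_1,\ldots,\lambda_m$ of $\Lambda$ have distinct moduli. For $1\leq k<m$ and all $\vb$,
$$G_k(\vb)\leq C_kL_k(\vb),\qquad C_k:=\max_{|J|=k,\ i\notin J}\ \prod_{j\in J}c(\lambda_i,\lambda_j).$$
If $\mA$ has no real eigenvalue, then $C_k$ cannot be replaced by a smaller number. For $k\geq m$, both $G_k$ and $L_k$ vanish.
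\end{theorem}
\begin{proof}
Put $s_i=|\lambda_i|^2$ and $p_J(z)=\prod_{j\in J}(1-z/\lambda_j)(1-z/\bar\lambda_j)$. If at most $k$ components $\vb_{\lambda_i}$ are nonzero, then $G_k(\vb)=L_k(\vb)=0$ by (\ref{spectral}). This covers $k\geq m$.

Otherwise, apply Lemma \ref{convex} to the nodes with $\vb_{\lambda_i}\neq\mbf 0$ and the weights $\|\vb_{\lambda_i}\|_2^2$. Put $p=\sum_J\theta_Jp_J\in\mcalp_{2k}$. For $i\in J$ we have $p_J(\lambda_i)=0$. For $i\notin J$ we have $|p_J(\lambda_i)|=|q_J(s_i)|\prod_{j\in J}c(\lambda_i,\lambda_j)$. Hence at each of these nodes
$$|p(\lambda_i)|\leq C_k\sum_J\theta_J|q_J(s_i)|=C_k|q(s_i)|,$$
and (\ref{spectral}) gives the bound. Its sharpness follows from Lemma \ref{lower}.
\end{proof}

We can now describe the GMRES-dominant normal matrices, with no restriction on their eigenvalues.

\begin{theorem}\label{gmres}
For a normal matrix $\mA$, the following statements are equivalent.
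\begin{itemize}
\item[\rm(a)] $\mA$ is GMRES-dominant.
\item[\rm(b)] $G_1(\vb)\leq L_1(\vb)$ for all $\vb$.
\item[\rm(c)] $\mA$ is symmetric or satisfies {\rm(\ref{condG})}.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

(b)$\Rightarrow$(c). Assume that $\mA$ is not symmetric. Condition (\ref{condG}) is unchanged by conjugating $\lambda$ or $\mu$, so it suffices to check it for distinct elements of $\Lambda$. If at least one of the two is nonreal, it follows from Lemma \ref{lower} with $k=1$ and $\Gamma=1$, together with Lemma \ref{identity}.

It remains to treat two real eigenvalues. Fix a nonreal $\mu\in\Lambda$, and let $\lambda$ be a real eigenvalue. If $\lambda>0\geq\re\mu$, both factors in (\ref{condG}) are positive. If $\lambda<0\leq\re\mu$, both are negative. Either contradicts what was just proved, so every real eigenvalue has the sign of $\re\mu$. For two real eigenvalues $\lambda$ and $\lambda'$, the product in (\ref{condG}) is therefore $-(\lambda-\lambda')^2/(\lambda\lambda')\leq0$.

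(c)$\Rightarrow$(a). If $\mA$ is symmetric, then $q(\mM)=q(\mA^2)$, and $q(z^2)\in\mcalp_{2k}$ whenever $q\in\mcalp_k$. If (\ref{condG}) holds, then Lemma \ref{identity} gives
\begin{equation}\label{pair}
0<|\lambda-\mu|\,|\lambda-\bar\mu|\leq\bigl||\lambda|^2-|\mu|^2\bigr|
\end{equation}
for distinct $\lambda,\mu\in\Lambda$. So the moduli are distinct, and Theorem \ref{sharp} applies with $C_k\leq1$.
\end{proof}

For a spectrum in the open right half-plane, (\ref{condG}) has a simple geometric meaning. List $\Lambda$ by increasing modulus. Each eigenvalue must then lie on or to the right of the vertical line through its predecessor. It must also lie on or outside the circle with real center that passes through its predecessor and the origin.

\begin{remark}\rm
The inclusion of search spaces used in \cite{du2023} cannot give Theorem \ref{gmres}. At $k=1$ it says that $\mA^\top\vb\in\mcalk_2(\mA,\vb)$. If $\mA$ is normal and all $\vb_\lambda$ are nonzero, this forces $\bar\lambda=a_0+a_1\lambda$ on the spectrum, with real $a_0$ and $a_1$. Then $\mA$ is symmetric, skew-symmetric, or shifted skew-symmetric. By contrast, let the spectrum consist of distinct numbers $r_je^{\pm\rmi\phi}$ with $r_j>0$ and $0<\phi<\pi/2$. The product in (\ref{condG}) is $-(r_i-r_j)^2\cos^2\phi/(r_ir_j)<0$ for $i\neq j$. So (\ref{condG}) holds on an open set of conjugate-symmetric spectra of any even size.
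\end{remark}

\subsubsection{Relation to S$^3$MR}

Du et al.\ \cite{du2023} observed in their experiments that the inequality for shifted skew-symmetric matrices is strict. The next result proves this, and shows that for nonsingular $\mS$ the inequality still cannot be improved by a constant factor.

\begin{proposition}
Let $\mA=\alpha\mI+\mS$ with $\alpha\neq0$ and $\mS^\top=-\mS$. Then $G_k(\vb)<L_k(\vb)$ whenever $L_k(\vb)>0$. If $\mS$ is nonsingular and $1\leq k<|\Lambda|$, then the supremum of $G_k(\vb)/L_k(\vb)$ over all $\vb$ with $L_k(\vb)>0$ is $1$.
\end{proposition}
\begin{proof}
Let $\mbf r=q(\mM)\vb\neq\mbf 0$ be the LSQR residual. Since $\mM=\mA(2\alpha\mI-\mA)$, we have $\mbf r=p(\mA)\vb$ for some $p\in\mcalp_{2k}$. If $G_k(\vb)=L_k(\vb)$, then $\mbf r$ is the GMRES residual, so $\mbf r^\top\mA\vb=0$. However, the optimality of LSQR gives $\mbf r^\top\vb=\|\mbf r\|_2^2$, and $\mbf r^\top\mS\vb=0$ because $q(\mM)\mS$ is skew-symmetric. Thus $\mbf r^\top\mA\vb=\alpha\|\mbf r\|_2^2\neq0$, a contradiction.

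If $\mS$ is nonsingular, the elements of $\Lambda$ are nonreal and have distinct moduli. Lemma \ref{identity} gives $c(\lambda_i,\lambda_j)=1$ for $i\neq j$, and the last claim follows from Theorem \ref{sharp}.
\end{proof}

\section{Matrices for which LSQR gives the smaller residual}

\subsection{A criterion for general matrices}

In this direction normality is a consequence and need not be assumed.

\begin{lemma}\label{normal}
If $L_1(\vb)=0$ for every $\vb$ with $G_1(\vb)=0$, then $\mA$ is normal.
\end{lemma}
\begin{proof}
Take an invariant subspace $U$ of $\mA$ of dimension one or two. Every $\vu\in U$ has $G_1(\vu)=0$, so every nonzero vector of $U$ is an eigenvector of $\mM$. Hence $\mM$ acts on $U$ as a scalar $s>0$, and $\mA^\top\vu=s\mA^{-1}\vu\in U$ for $\vu\in U$. Thus $U$ and $U^\perp$ are both invariant under $\mA$, and the restriction of $\mA$ to $U$ is $\sqrt s$ times an orthogonal map. The restriction to $U^\perp$ satisfies the hypothesis of the lemma, and the result follows by induction on $n$.
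\end{proof}

\begin{theorem}\label{lsqr}
For $\Gamma>0$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $L_k(\vb)\leq\Gamma^kG_k(\vb)$ for all $k\geq1$ and all $\vb$.
\item[\rm(b)] $L_1(\vb)\leq\Gamma G_1(\vb)$ for all $\vb$.
\item[\rm(c)] $\mA$ is normal, and all eigenvalues $\omega,\omega'$ of $\mA^{-1}$ with nonnegative imaginary parts satisfy
\begin{equation}\label{condL}
\bigl||\omega|^2-|\omega'|^2\bigr|\leq\Gamma\,|\omega-\omega'|\,(\im\omega+\im\omega').
\end{equation}
\end{itemize}
In particular, $\mA$ is LSQR-dominant if and only if {\rm(c)} holds with $\Gamma=1$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). By Lemma \ref{normal}, (b) implies that $\mA$ is normal, so we may assume normality from now on. The eigenvalues in (c) are the numbers $\omega=1/\bar\lambda$ with $\lambda\in\Lambda$. The map $p\mapsto f$, $f(z)=z^2p(1/z)$, is a bijection from $\mcalp_2$ onto the monic real quadratics. For real $t$ we have
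\begin{equation}\label{invert}
|p(\lambda)|=|\lambda|^2|f(\omega)|,\qquad \bigl|1-t|\lambda|^2\bigr|=|\lambda|^2\bigl||\omega|^2-t\bigr|.
\end{equation}

(b)$\Rightarrow$(c). Let $\omega\neq\omega'$ correspond to $\lambda,\lambda'\in\Lambda$. Put $\Delta=\bigl||\omega|^2-|\omega'|^2\bigr|$ and $N=|\omega-\omega'|(\im\omega+\im\omega')$. By Lemma \ref{twopoint}, there is a monic real quadratic $f$ with $|f(\omega)|+|f(\omega')|=N$. For $\eta>0$, choose $\vb\in E_\lambda\oplus E_{\lambda'}$ such that
$$h:=|\lambda|^4\|\vb_\lambda\|_2^2=\frac1{|f(\omega)|+\eta},\qquad h':=|\lambda'|^4\|\vb_{\lambda'}\|_2^2=\frac1{|f(\omega')|+\eta}.$$
By (\ref{spectral}) and (\ref{invert}),
\begin{align*}
G_1(\vb)^2&\leq h|f(\omega)|^2+h'|f(\omega')|^2\leq N,\\
L_1(\vb)^2&=\min_{t\in\mbbr}\bigl(h(|\omega|^2-t)^2+h'(|\omega'|^2-t)^2\bigr)=\frac{\Delta^2}{1/h+1/h'}=\frac{\Delta^2}{N+2\eta}.
\end{align*}
So (b) gives $\Delta^2\leq\Gamma^2N(N+2\eta)$. Letting $\eta\to0$ proves (\ref{condL}).

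(c)$\Rightarrow$(a). Let $p\in\mcalp_2$, with corresponding quadratic $f$. For each $\omega$, consider the closed real interval with center $|\omega|^2$ and radius $\Gamma|f(\omega)|$. By (\ref{condL}) and Lemma \ref{twopoint}, any two of these intervals meet. Hence they all have a common point $t$, and (\ref{invert}) gives
$$\bigl|1-t|\lambda|^2\bigr|\leq\Gamma|p(\lambda)|\qquad\text{for all }\lambda\in\Lambda.$$
Now let $p\in\mcalp_{2k}$ attain $G_k(\vb)$. Being real, it is a product of $k$ members of $\mcalp_2$. Choose a number $t_j$ as above for each factor, and put $q(s)=\prod_j(1-t_js)\in\mcalp_k$. Then $|q(|\lambda|^2)|\leq\Gamma^k|p(\lambda)|$ on $\Lambda$, and (a) follows from (\ref{spectral}).
\end{proof}

Outside the block diagonal class, neither method is dominant, even up to a constant.

\begin{corollary}
Assume that $\mA$ is not orthogonally similar to a block diagonal matrix with blocks of order at most two. Then there are vectors $\vb$ and $\vb'$ with $L_1(\vb)=0<G_1(\vb)$ and $G_1(\vb')=0<L_1(\vb')$.
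\end{corollary}
\begin{proof}
Theorem \ref{structure} provides $\vb$. Since $\mA$ is not normal, Lemma \ref{normal} provides $\vb'$.
\end{proof}

\subsection{Equal residual norms}

Combining the two criteria gives a converse to the equivalence in \cite{eisenstat2015,greif2016}.

\begin{theorem}\label{balanced}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\mA$ is balanced.
\item[\rm(b)] $G_1(\vb)=L_1(\vb)$ for all $\vb$.
\item[\rm(c)] $\mA$ is skew-symmetric, or a multiple of $\mI+\mQ$ with $\mQ$ orthogonal, or a multiple of a symmetric orthogonal matrix.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

(b)$\Rightarrow$(c). By Theorem \ref{lsqr}, $\mA$ is normal and (\ref{condL}) holds with $\Gamma=1$. If $\mA$ is symmetric, then (\ref{condL}) says that all eigenvalues have the same modulus. So $\mA$ is a multiple of a symmetric orthogonal matrix.

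Otherwise, (\ref{condG}) holds by Theorem \ref{gmres}. This condition is the same for $\mA$ and $\mA^{-1}$. Therefore (\ref{pair}) applies to distinct eigenvalues $\omega,\omega'$ of $\mA^{-1}$ in the closed upper half-plane. Together with (\ref{condL}), it gives
$$|\omega-\bar\omega'|\leq\im\omega+\im\omega'=\im(\omega-\bar\omega').$$
Hence $\re\omega=\re\omega'$. Since $\mA^{-1}$ is normal, $\mA^{-1}=\alpha\mI+\mS$ with $\alpha$ real and $\mS$ skew-symmetric. If $\alpha=0$, then $\mA$ is skew-symmetric. If $\alpha\neq0$, then $\mQ:=2\alpha\mA-\mI=(\alpha\mI-\mS)(\alpha\mI+\mS)^{-1}$ is orthogonal, and $\mA=(\mI+\mQ)/(2\alpha)$.

(c)$\Rightarrow$(a). In the third case, $\mM=\mA^2$ is a multiple of $\mI$, so $G_k=L_k=0$ for all $k\geq1$. In the first two cases, $\mA$ is normal and all eigenvalues of $\mA^{-1}$ have the same real part; for the second case, note that $\re(1+\zeta)^{-1}=1/2$ when $|\zeta|=1$ and $\zeta\neq-1$. Then (\ref{condG}) holds, and both sides of (\ref{condL}) with $\Gamma=1$ equal $|(\im\omega)^2-(\im\omega')^2|$. Apply Theorems \ref{gmres} and \ref{lsqr}.
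\end{proof}

\begin{remark}\rm
For skew-symmetric $\mA$ the iterates of the two methods coincide \cite{eisenstat2015,greif2016}. For $\mA=\mI+\mQ$ the residuals differ by an orthogonal factor:
$$\vb-\mA\mbf x_{2k}^{\rm GMRES}=(-\mQ)^k(\vb-\mA\mbf x_k^{\rm LSQR}).$$
Indeed, $-\mQ=\mI-\mA$ and $-\mQ\mM=-\mA^2$, so the right side is $p(\mA)\vb$ for some $p\in\mcalp_{2k}$. Its norm is $L_k(\vb)=G_k(\vb)$, and the minimizing residual is unique. The substitution $\mM=2\mI+\mQ+\mQ^{-1}$ behind this identity is the one Szeg\H{o} used to relate orthogonal polynomials on the circle and on an interval \cite[section 11.5]{szego1975}.
\end{remark}

\begin{remark}\label{singular}\rm
Let $\mA$ be normal and singular, and define $G_k$ and $L_k$ by the minimization problems of section 2.1. The component of $\vb$ in $\nul(\mA)$ adds the same amount to $G_k(\vb)^2$ and $L_k(\vb)^2$. So $\mA$ is GMRES-dominant, LSQR-dominant, or balanced exactly when its restriction to its range is.
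\end{remark}

\section{Examples}

\subsection{Periodic convection--diffusion}

Let $\mbf Z$ be the cyclic shift of order $n\geq3$. Central differences for a periodic reaction--diffusion--convection equation with constant coefficients give the normal matrix
$$\mA_n=\alpha\mI+\nu(2\mI-\mbf Z-\mbf Z^\top)+\beta(\mbf Z-\mbf Z^\top),\qquad\alpha>0,\quad\nu\geq0,\quad\beta\in\mbbr.$$
Its spectrum lies in the open right half-plane.

\begin{proposition}
$\mA_n$ is GMRES-dominant for every $n\geq3$ if and only if $\nu=0$ or $\beta^2\leq\nu^2+\alpha\nu/4$.
\end{proposition}
\begin{proof}
For $\nu=0$ the first factor in (\ref{condG}) vanishes. Let $\nu>0$ and $\kappa=\beta^2/\nu^2$. The eigenvalues are $\lambda=\alpha+2\nu(1-\cos\xi)+2\rmi\beta\sin\xi$ with $\xi=2\pi j/n$. In terms of $x=\re\lambda\in[\alpha,\alpha+4\nu]$,
$$\frac1{\re\lambda^{-1}}=\varphi(x):=x+\kappa\frac{(x-\alpha)(\alpha+4\nu-x)}{x},\qquad\varphi'(x)=1-\kappa+\kappa\frac{\alpha(\alpha+4\nu)}{x^2}.$$
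The minimum of $\varphi'$ on this interval is $\varphi'(\alpha+4\nu)=1-4\nu\kappa/(\alpha+4\nu)$. It is nonnegative exactly when $\beta^2\leq\nu^2+\alpha\nu/4$. In that case $\varphi$ is positive and nondecreasing, so (\ref{condG}) holds. Otherwise $\beta\neq0$, so $\mA_n$ is not symmetric, and $\varphi$ is strictly decreasing near $\alpha+4\nu$. For large $n$, two different real parts of eigenvalues lie in that region, and (\ref{condG}) fails. Theorem \ref{gmres} gives the result.
\end{proof}

Thus, for $\beta\neq0$ and large $n$, a small amount of diffusion destroys the dominance that holds for the shifted skew-symmetric matrix, and a larger amount restores it. As $\alpha\to0$, the threshold becomes $|\beta|/\nu\leq1$, the usual condition on the cell P\'eclet number.

\subsection{An LSQR-dominant matrix}

Let $\mA$ be normal of order four, with $\mA^{-1}$ having the eigenvalues $1\pm2\rmi$ and $\pm3\rmi$. Then (\ref{condL}) reads $4\leq5\sqrt2\,\Gamma$. By Theorem \ref{lsqr}, $L_1(\vb)\leq\frac{2\sqrt2}{5}G_1(\vb)$ for all $\vb$, and this constant is the best possible.

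\subsection{A nonnormal GMRES-dominant matrix}

A matrix whose minimal polynomial has degree at most two is trivially GMRES-dominant. There are other nonnormal examples. Take
$$\mA=\begin{bmatrix}\mB&\mbf 0\\\mbf 0&5/4\end{bmatrix},\qquad\mB=\begin{bmatrix}1&3/2\\0&1\end{bmatrix}.$$
The minimal polynomial of $\mA$ is cubic, so $G_k=0$ for $k\geq2$. The eigenvalues of $\mB\mB^\top$ are $4$ and $1/4$. Let $1-ts$ be the LSQR polynomial of $\vb$ at $k=1$.

If $|1-25t/16|\geq1/16$, take $p(z)=(1-z)^2$, for which $p(\mB)=\mbf 0$ and $p(5/4)=1/16$. Otherwise $3/5<t<17/25$, and we take $p(z)=(1-z)(1-4z/5)$. Then $p(5/4)=0$ and $\|p(\mB)\|_2=3/10$, while $|1-4t|$ and $|1-t/4|$ both exceed $4/5$. In both cases $\|p(\mA)\vb\|_2\leq\|(\mI-t\mM)\vb\|_2$. Hence $\mA$ is GMRES-dominant.

\section{Concluding remarks}

We have determined all real nonsingular matrices for which LSQR is never worse than GMRES at an equal number of matrix--vector products, and all for which the two residual norms always agree. For dominance of GMRES the answer is complete among normal matrices and is given, in the nonsymmetric case, by (\ref{condG}). The shifted skew-symmetric matrices of \cite{du2023} are one extreme case of this condition, and their inverses, which are balanced, are the other.

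For nonnormal matrices, Theorem \ref{structure} decides when the GMRES residual is bounded by some multiple of the LSQR residual, but not when the multiple can be taken to be one. We do not know an explicit criterion for this, or whether the comparison at $k=1$ still decides all later steps. Complex matrices and rounding errors have not been considered here.

\end{document}
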